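# Estimation and detection over anisotropic Sobolev classes: short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function from an anisotropic Sobolev ball with smoothness indices $\sigma_j$ is observed in Gaussian white noise. Ingster and Stepanova (2011) obtained sharp asymptotics for estimation and detection in fixed dimension, and logarithmic asymptotics for functions of infinitely many variables. We give short, self-contained proofs of all three of their main theorems under the original assumptions. In infinite dimension, their analysis of a partition function is replaced by a one-line inequality: at most $t^s$ frequencies have Sobolev weight at most $t$, where $t\ge1$ and $s=\sum_j1/\sigma_j$. In fixed dimension, both exact constants come from one scaling identity.

**AMS subject classifications:** Primary 62G10; secondary 62G05, 62G20.

**Keywords and phrases:** Minimax risk, separation rate, Gaussian white noise, anisotropic smoothness, count function.

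## 1. Introduction

A function of many variables can be recovered at a polynomial rate if its smoothness grows fast enough from one variable to the next. We consider this phenomenon in the model

$$X_\varepsilon=f+\varepsilon W,\qquad f\in L_2([0,1]^d),\quad 1\le d\le\infty, \tag{1.1}$$

where $W$ is Gaussian white noise. In an orthonormal basis $\{\phi_l\}_{l\in\mathcal L}$, the data are

$$X_l=\theta_l+\varepsilon\xi_l,\qquad \theta_l=(f,\phi_l),\quad l\in\mathcal L, \tag{1.2}$$

with independent standard normal $\xi_l$. The two tasks are to estimate $f$ and to test whether $f=0$.

For anisotropic Sobolev balls, Ingster and Stepanova [7] proved three theorems, restated below with the same numbers. Theorems 3.1 and 3.2 give exact constants for fixed $d$; the estimation constant goes back to Nussbaum [10]. Theorem 3.3, which takes most of the work, treats $d=\infty$.

The proof of Theorem 3.3 in [7] studies the number $N(t)$ of frequencies of Sobolev weight at most $t$. It constructs exponential probability measures on the frequencies, shows that $\sigma_j/j\to\infty$ after reordering, finds the asymptotics of the log-partition function, and optimizes a Chernoff bound. It also uses the fixed-dimensional theorems and quoted relations between $N(t)$ and the minimax rates.

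The same count arises in approximation theory. Dick, Kritzer, Pillichshammer and Woźniakowski [4, Lemma 1] bound it by inner and outer boxes. Their Theorem 1 identifies its growth exponent when $2\sigma_j\ge1$, and Hao and Wang [6] transfer such results to Sobolev embeddings. This is the shortest earlier route to the exponent that we know. It produces an extra term in the exponent, reflecting a factor 3 for each active coordinate, and again needs $\sigma_j/j\to\infty$ to remove that term. Related dyadically defined classes are studied in [11, 13]. In particular, [13, Sections 3.2 and 4.2] bounds the size of a single dyadic shell in terms of $s=\sum_j1/\sigma_j$.

We use the boxes of [4]. The simplification is that the $2\pi$ in the Sobolev weights absorbs the factor 3 separately in each coordinate. This gives

$$N(t)\le t^s,\qquad t\ge1,$$

with no ordering of the $\sigma_j$, no growth lemma and no remainder to estimate. Theorem 3.3 then follows from classical bounds, which we prove in full, and does not depend on the fixed-dimensional theorems.

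For fixed $d$ we keep the Riemann sums of [7, 9], but replace the simplex integrals and Liouville's formula by homogeneity. The volume that appears also governs approximation numbers [3, 6]. For a general treatment of ellipsoids through their count functions, see [1].

Section 2 contains the definitions, Section 3 the theorems, and Section 4 the proofs. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between two positive constants. Also, $x_+=\max(x,0)$, and $\Phi$ is the standard normal distribution function.

## 2. Statement of the problem

### 2.1. Anisotropic Sobolev balls

Let $\mathcal L=\mathbb Z^d$ if $d<\infty$. If $d=\infty$, let $\mathcal L$ be the set of finitely supported integer sequences. Let $\{\phi_l\}_{l\in\mathcal L}$ be the real tensor product trigonometric basis of $L_2([0,1]^d)$. Given numbers $\sigma_j>0$, put

$$c_l^2=\sum_{j=1}^d(2\pi|l_j|)^{2\sigma_j},\qquad 
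\mathcal F_{\sigma,d}=\Big\{f=\sum_l\theta_l\phi_l:\ \sum_lc_l^2\theta_l^2\le1\Big\}.$$

Note that $c_0=0$ and $c_l>1$ for $l\ne0$. The quantity denoted by $\sigma^{-1}$ in [7] is written here as

$$s=\sum_{j=1}^d\frac1{\sigma_j}.$$

### 2.2. Estimation and detection

The minimax risk is defined by

$$R_\varepsilon^2=\inf_{\hat f}\sup_{f\in\mathcal F_{\sigma,d}}\mathbf E_f\|\hat f-f\|_2^2 .$$

The minimax total error probability at distance $r>0$ is

$$\gamma_\varepsilon(r)=\inf_\psi\Big(\mathbf E_0\psi+\sup_{f\in\mathcal F_{\sigma,d},\ \|f\|_2\ge r}\mathbf E_f(1-\psi)\Big),$$

where $\psi$ ranges over tests with values in $[0,1]$. A family $r_\varepsilon^*\to0$ is a *separation rate* if $\gamma_\varepsilon(r_\varepsilon)\to1$ whenever $r_\varepsilon/r_\varepsilon^*\to0$, and $\gamma_\varepsilon(r_\varepsilon)\to0$ whenever $r_\varepsilon/r_\varepsilon^*\to\infty$. These conditions determine $r_\varepsilon^*$ up to $\asymp$, so its logarithmic asymptotics does not depend on the choice.

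### 2.3. Extremal problems

Let $d<\infty$ and $r=r_\varepsilon>0$. The sharp results concern two problems over nonnegative sequences $(y_l)$:

$$E_\varepsilon^2=\varepsilon^2\sup\Big\{\sum_l\frac{y_l}{1+y_l}:\ \sum_lc_l^2y_l\le\varepsilon^{-2}\Big\}, \tag{2.1}$$

$$u_\varepsilon^2=\frac12\inf\Big\{\sum_ly_l^2:\ \sum_ly_l\ge r^2\varepsilon^{-2},\ \ \sum_lc_l^2y_l\le\varepsilon^{-2}\Big\}. \tag{2.2}$$

Their cut-off levels $T$ are defined, respectively, by

$$\sum_lc_l(T-c_l)_+=\varepsilon^{-2}, \tag{2.3}$$

$$\frac{\sum_lc_l^2(1-c_l^2/T^2)_+}{\sum_l(1-c_l^2/T^2)_+}=r^{-2}. \tag{2.4}$$

The statistical meaning of these problems comes from the general theory of Pinsker [12] and Ermakov [5] (see also [8]). For fixed $d$ and $\sigma$, as $\varepsilon\to0$ and $r_\varepsilon\to0$,

$$R_\varepsilon\sim E_\varepsilon,\qquad \gamma_\varepsilon(r_\varepsilon)=2\Phi(-u_\varepsilon/2)+o(1).$$

These two relations are quoted in [7] as well. We recall them only for interpretation, and no proof below uses them.

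## 3. Main results

### 3.1. Sharp asymptotics for fixed $d$

Put

$$V=\frac{\prod_{j=1}^d\Gamma(1+1/(2\sigma_j))}{\pi^d\,\Gamma(1+s/2)}. \tag{3.1}$$

**Theorem 3.1.** *Fix $d<\infty$ and $\sigma\in(0,\infty)^d$, and let $T$ solve (2.3). As $\varepsilon\to0$,*

$$E_\varepsilon\sim c(\sigma,d)\,\varepsilon^{2/(2+s)},\qquad T^2\sim\frac{s+2}{s}E_\varepsilon^{-2},$$

*where*

$$c^2(\sigma,d)=\Big(\frac{(1+2/s)^{s/2}\,V}{s+1}\Big)^{2/(2+s)}.$$

**Theorem 3.2.** *Fix $d<\infty$ and $\sigma\in(0,\infty)^d$. Let $r_\varepsilon\to0$, and let $T$ solve (2.4). As $\varepsilon\to0$,*

$$u_\varepsilon\sim C(\sigma,d)\,r_\varepsilon^{2+s/2}\varepsilon^{-2},\qquad T^2\sim\frac{s+4}{s}r_\varepsilon^{-2},$$

*where*

$$C^2(\sigma,d)=\frac{(s+2)\,s^{s/2}}{(s+4)^{1+s/2}\,V}.$$

**Remark 3.1.** Substituting for $V$ gives the constants (3.1) and (3.2) of [7]. For a ball of radius $M$, replace $(\varepsilon,r_\varepsilon)$ by $(\varepsilon/M,r_\varepsilon/M)$ and multiply the resulting value of $E$ by $M$.

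### 3.2. Logarithmic asymptotics for $d=\infty$

**Theorem 3.3.** *Let $d=\infty$ and $s<\infty$. Then a separation rate $r_\varepsilon^*$ exists and, as $\varepsilon\to0$,*

$$\log R_\varepsilon\sim\frac{2\log\varepsilon}{2+s},\qquad \log r_\varepsilon^*\sim\frac{4\log\varepsilon}{4+s}.$$

**Remark 3.2.** The proof gives two further facts, checked at the end of Section 4. First, $R_\varepsilon\le\sqrt2\,\varepsilon^{2/(2+s)}$ for every $\varepsilon\le1$. Second,

$$R_\varepsilon=o(\varepsilon^{2/(2+s)}),\qquad r_\varepsilon^*=o(\varepsilon^{4/(4+s)}).$$

Thus the pure power rates of the fixed-dimensional case never give the exact order when $d=\infty$.

## 4. Proofs of Theorems

### 4.1. Proofs of Theorems 3.1 and 3.2

Every sum we need is a linear combination of the sums

$$S_a=S_a(T)=\sum_l\big(1-(c_l/T)^a\big)_+,\qquad a=1,2,4.$$

**Lemma 4.1.** *If $d<\infty$ and $a>0$, then $S_a\sim\dfrac{a}{a+s}VT^s$ as $T\to\infty$.*

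*Proof.* For $x\in\mathbb R^d$ put $\rho(x)=\big(\sum_j(2\pi|x_j|)^{2\sigma_j}\big)^{1/2}$. The map $(x_j)\mapsto(t^{1/\sigma_j}x_j)$ multiplies $\rho$ by $t$ and volumes by $t^s$. Hence $\operatorname{vol}\{\rho\le t\}=vt^s$ for a constant $v$, and for measurable $g\ge0$,

$$\int_{\mathbb R^d}g(\rho(x))\,dx=v\int_0^\infty g(t)\,st^{s-1}\,dt. \tag{4.1}$$

As in the usual computation of the volume of a ball, take $g(t)=e^{-t^2}$. The left side factors into $\prod_j\pi^{-1}\Gamma(1+1/(2\sigma_j))$, and the right side is $v\Gamma(1+s/2)$. So $v=V$.

Now take $g(t)=(1-t^a)_+$. The function $g\circ\rho$ is continuous with compact support, and $T^{-s}S_a$ is its Riemann sum on the grid with steps $T^{-1/\sigma_j}$. By (4.1), the limit is $Va/(a+s)$. $\square$

Equations (2.3) and (2.4) read

$$T^2(S_2-S_1)=\varepsilon^{-2},\qquad T^2(S_4-S_2)/S_2=r^{-2}. \tag{4.2}$$

Both left sides are continuous in $T$, vanish for $T\le1$, and tend to infinity by Lemma 4.1. So solutions exist, and they tend to infinity as $\varepsilon\to0$ and $r\to0$, respectively. The extremal sequences used below are those of [5] and [12]; we verify their optimality directly.

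*Proof of Theorem 3.2.* Put $w_l=(1-c_l^2/T^2)_+$, so that $\sum w_l=S_2$ and $\sum w_l^2=2S_2-S_4$. For every $y$ admissible in (2.2),

$$\Big(\sum w_l^2\sum y_l^2\Big)^{1/2}\ge\sum w_ly_l\ge\sum\Big(1-\frac{c_l^2}{T^2}\Big)y_l\ge\frac{r^2-T^{-2}}{\varepsilon^2}.$$

By (2.4), the sequence $y_l=r^2\varepsilon^{-2}w_l/S_2$ is admissible and gives equality throughout. Therefore

$$u_\varepsilon^2=\frac{(r^2-T^{-2})^2}{2\varepsilon^4(2S_2-S_4)}.$$

By (4.2) and Lemma 4.1,

$$r^2T^2=\frac{S_2}{S_4-S_2}\to\frac{s+4}{s},\qquad 2S_2-S_4\sim\frac{8VT^s}{(s+2)(s+4)}.$$

Hence $r^2-T^{-2}\sim4r^2/(s+4)$, and

$$u_\varepsilon^2\sim\frac{(s+2)\,r^4}{(s+4)VT^s\varepsilon^4}\sim C^2(\sigma,d)\,r^{4+s}\varepsilon^{-4}.\qquad\square$$

*Proof of Theorem 3.1.* Put $\lambda_l=(1-c_l/T)_+$. Then $0\le1-\lambda_l\le c_l/T$, and $\sum\lambda_l(1-\lambda_l)=(\varepsilon T)^{-2}$ by (2.3). For $y\ge0$,

$$\lambda^2+(1-\lambda)^2y-\frac y{1+y}=\frac{(\lambda-(1-\lambda)y)^2}{1+y}\ge0.$$

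So every sequence admissible in (2.1) satisfies

$$\sum\frac{y_l}{1+y_l}\le\sum\lambda_l^2+(\varepsilon T)^{-2}=\sum\lambda_l=S_1.$$

The admissible sequences with $y_l=(T/c_l-1)_+$ for $l\ne0$ approach this bound as $y_0\to\infty$. Thus $E_\varepsilon^2=\varepsilon^2S_1$. By (4.2) and Lemma 4.1,

$$E_\varepsilon^2T^2=\frac{S_1}{S_2-S_1}\to\frac{s+2}{s},\qquad E_\varepsilon^2\sim\frac{\varepsilon^2VT^s}{s+1}.$$

Eliminating $T$ gives $E_\varepsilon^{2+s}\sim\varepsilon^2(1+2/s)^{s/2}V/(s+1)$. $\square$

### 4.2. Proof of Theorem 3.3

From now on $d=\infty$ and $s<\infty$. Nothing from Section 4.1 is used.

#### 4.2.1. Count function

For $t>0$ let $\mathcal N(t)=\{l\in\mathcal L:c_l\le t\}$ and $N(t)=\operatorname{card}\mathcal N(t)\ge1$.

**Lemma 4.2.** *We have $N(t)\le t^s$ for $t\ge1$, and $\log N(t)\sim s\log t$ as $t\to\infty$.*

*Proof.* Let $m(x)=1+2\lfloor x/(2\pi)\rfloor$ be the number of integers $i$ with $2\pi|i|\le x$. Then $m(x)=1$ for $0\le x<2\pi$, and $m(x)\le3x/(2\pi)$ for $x\ge2\pi$. In particular, $m(x)\le x$ for all $x\ge1$. Since $c_l\le t$ forces $2\pi|l_j|\le t^{1/\sigma_j}$ for every $j$,

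$$N(t)\le\prod_jm(t^{1/\sigma_j})\le\prod_jt^{1/\sigma_j}=t^s,\qquad t\ge1. \tag{4.3}$$

Conversely, fix $k$ and put $s_k=\sum_{j\le k}1/\sigma_j$. If $2\pi|l_j|\le(t/\sqrt k)^{1/\sigma_j}$ for $j\le k$ and $l_j=0$ for $j>k$, then $c_l\le t$. Since $m(x)\ge x/(2\pi)$, we get $N(t)\ge(2\pi)^{-k}(t/\sqrt k)^{s_k}$. Hence $\liminf_{t\to\infty}\log N(t)/\log t\ge s_k$. Let $k\to\infty$. $\square$

#### 4.2.2. Auxiliary bounds

The next lemma uses classical tools: a projection estimator, a chi-square test and a prior of random signs (see [2, 8, 14]).

**Lemma 4.3.** *For $\varepsilon,t>0$ put $A=(\varepsilon t)^2N(t)$ and $B=(\varepsilon t)^4N(t)$. Then*

$$\Phi(-A^{-1/2})\le t^2R_\varepsilon^2\le1+A, \tag{4.4}$$

$$\gamma_\varepsilon(2/t)\le3(B+\sqrt B),\qquad\gamma_\varepsilon(1/t)\ge1-\big(e^{1/(2B)}-1\big)^{1/2}. \tag{4.5}$$

*Proof.* Write $\mathcal N=\mathcal N(t)$ and $n=N(t)$.

*Upper bounds.* On $\mathcal F_{\sigma,\infty}$ we have $\sum_{l\notin\mathcal N}\theta_l^2\le t^{-2}$. So the estimator $\sum_{l\in\mathcal N}X_l\phi_l$ has risk at most $t^{-2}+n\varepsilon^2=t^{-2}(1+A)$.

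The statistic $Q=\sum_{l\in\mathcal N}(X_l^2-\varepsilon^2)$ has mean $\mu=\sum_{l\in\mathcal N}\theta_l^2$ and variance $2n\varepsilon^4+4\varepsilon^2\mu$. Reject $f=0$ when $Q>t^{-2}$. By Chebyshev's inequality, the type I error is at most $2B$. If $f\in\mathcal F_{\sigma,\infty}$ and $\|f\|_2\ge2/t$, then $\mu\ge3t^{-2}$, so the type II error is at most

$$\frac{2n\varepsilon^4+4\varepsilon^2\mu}{(2\mu/3)^2}\le\frac B2+3(\varepsilon t)^2\le\frac B2+3\sqrt B.$$

*Lower bounds.* Put $h=1/(t\sqrt n)$. Let $\theta_l=\pm h$ with independent fair signs for $l\in\mathcal N$, and let $\theta_l=0$ otherwise. Every resulting function lies in $\mathcal F_{\sigma,\infty}$ and has norm $1/t$.

The pairs $(\theta_l,X_l)$ are independent. So, for $l\in\mathcal N$, the best guess of the sign of $\theta_l$ is the sign of $X_l$, which is wrong with probability $\Phi(-h/\varepsilon)$. An estimate of $\theta_l$ with the wrong sign (counting zero as positive) has squared error at least $h^2$. Hence

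$$R_\varepsilon^2\ge nh^2\,\Phi(-h/\varepsilon)=t^{-2}\Phi(-A^{-1/2}).$$

The likelihood ratio of this mixture to the null law is $L=\prod_{l\in\mathcal N}e^{-h^2/(2\varepsilon^2)}\cosh(hX_l/\varepsilon^2)$. Since $\cosh x\le e^{x^2/2}$,

$$\mathbf E_0L^2=\cosh^n(h^2/\varepsilon^2)\le e^{1/(2B)}.$$

The total error of any test $\psi$ is at least

$$\mathbf E_0[\psi+(1-\psi)L]\ge1-\mathbf E_0|L-1|\ge1-(\mathbf E_0L^2-1)^{1/2}.\qquad\square$$

#### 4.2.3. Completion of the proof

For $p\in\{2,4\}$ and $\varepsilon\le1$, put

$$T_p=\sup\{t>0:(\varepsilon t)^pN(t)\le1\}.$$

Since $1\le N(t)\le t^s$ for $t\ge1$,

$$\varepsilon^{-p/(p+s)}\le T_p\le\varepsilon^{-1}. \tag{4.6}$$

In particular, $T_p\to\infty$ as $\varepsilon\to0$. As $N$ is nondecreasing, taking one-sided limits at $T_p$ gives

$$N(t)\le(\varepsilon T_p)^{-p}\le N(t')\qquad\text{whenever }t<T_p<t'. \tag{4.7}$$

Take $t=T_p/2$ and $t'=2T_p$. Lemma 4.2 yields $-p\log(\varepsilon T_p)\sim s\log T_p$, that is,

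$$\log\frac1{T_p}\sim\frac{p\log\varepsilon}{p+s}.$$

It remains to show that $R_\varepsilon\asymp1/T_2$ and that $1/T_4$ is a separation rate.

*Estimation.* We have $A\le1$ for $t<T_2$ and $A>1$ for $t>T_2$. Letting $t\to T_2$ from each side in (4.4) gives

$$\Phi(-1)\le T_2^2R_\varepsilon^2\le2. \tag{4.8}$$

*Detection.* Suppose $r_\varepsilon T_4\to\infty$, and take $t=2/r_\varepsilon$. By (4.7), eventually $B\le(t/T_4)^4\to0$, so $\gamma_\varepsilon(r_\varepsilon)\to0$ by (4.5). Suppose instead that $r_\varepsilon T_4\to0$, and take $t=1/r_\varepsilon$. By (4.7), eventually $B\ge(t/T_4)^4\to\infty$, so $\gamma_\varepsilon(r_\varepsilon)\to1$ by (4.5). This proves Theorem 3.3. $\square$

*Proof of Remark 3.2.* The explicit bound follows from (4.6) and (4.8). In (4.3), each $j$ with $t^{1/\sigma_j}\ge2\pi$ gains a factor $3/(2\pi)<1$. The number of such $j$ tends to infinity with $t$, so $N(t)=o(t^s)$. By (4.7), $(\varepsilon T_p)^{-p}\le N(2T_p)=o(T_p^s)$, whence $1/T_p=o(\varepsilon^{p/(p+s)})$. $\square$
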